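# A Short Proof for the Structural Minimum Controllability Problem for Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Pequito and Pappas showed that the sparsest input matrices making a switched linear continuous-time system structurally controllable can be read off a weighted bipartite matching. Here switching is unconstrained and the nonzero entries of all modes are independent parameters. Their proof rests on a controllability criterion whose original proof had a gap, later repaired with multi-layer dynamic graphs and generalized cacti. We give a short proof of the whole result, including the criterion. The criterion follows from a parameter count for the sum of the state matrices and from one evaluation at a $0/1$ point. Optimality follows from a count which also shows that any maximum matching will do, so the weights can be dropped. Beyond elementary algebra, the only imported results are running times for bipartite matching.

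## I. Introduction

A switched system can be controllable although none of its modes is. When only the zero pattern of each mode is known, a basic design question is how few state variables must be actuated to obtain controllability. The main theorem of Pequito and Pappas [1, Theorem 4] answers it with a polynomial-time matching algorithm.

The proof in [1] has two layers. The first is the criterion of Liu, Lin and Chen [2], used there as a black box: structural controllability is equivalent to an accessibility condition together with a generic rank condition. Zhang, Xia and Li [3] later identified a gap in the proof of this criterion. They gave a complete proof by developing multi-layer dynamic graphs, generalized stems and buds, and generalized cacti. Recent work still refers to [3] for the complete proof [4], and we know of no simpler one. The second layer argues that a minimum weight maximum matching meets both conditions at the least cost.

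For a single mode, the criterion is the structural controllability theorem [5], [6]. One half of that theorem says that accessibility generically excludes nonzero uncontrollable eigenvalues; see also [7]. This classical fact is our Lemma 2, which we prove using algebraic independence, in the spirit of [8]. The single-mode design problem was solved in [9] and, with a faster algorithm, in [10]. Our optimality count is close to [10, Proposition 3.3], and the auxiliary bipartite graph is the one introduced in [1].

This paper simplifies both layers.

(*i*) We reduce the switched criterion to the single-mode fact above. If $A$ is the sum of the $n\times n$ state matrices, accessibility generically places the columns of $A^n$ in the controllable subspace. Once these columns are treated as additional inputs, every entry outside a matching can be set to zero, and the required rank is seen by inspection. This step (Lemma 3) is, to our knowledge, new. No cacti or layered graphs are needed.

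(*ii*) We prove optimality by two inequalities that hold for every maximum matching. They cover the algorithm of [1] and give the optimal value explicitly.

Section II states the problem and Section III fixes terminology. Section IV contains the proof, Section V follows it on an example, and Section VI concludes.

## II. Problem Statement

Consider the system
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\tag{1}$$
where $x(t),u(t)\in\mathbb R^n$, the input $u$ is piecewise continuous, and the switching signal $\sigma$ is piecewise constant with values in $\{1,\dots,m\}$. The system is *controllable* if any state can be steered to any other in finite time by a choice of $\sigma$ and $u$.

A *realization* of patterns $\bar A_i,\bar B_i\in\{0,1\}^{n\times n}$ is a family of real matrices $A_i,B_i$ that are nonzero exactly where the patterns are. The patterns are *structurally controllable* if some realization is controllable. Let $\|\cdot\|_0$ count nonzero entries.

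$\mathcal P_1$: Given $\bar A_1,\dots,\bar A_m$, find $\bar B_1,\dots,\bar B_m$ that minimize $\sum_i\|\bar B_i\|_0$ subject to structural controllability. ○

A solution is *dedicated* if no column of any $\bar B_i$ has more than one nonzero entry.

## III. Preliminaries and Terminology

Throughout, we write
$$A=A_1+\dots+A_m,\qquad B=[B_1,\dots,B_m],\qquad \bar B=[\bar B_1,\dots,\bar B_m].$$
For a word $w=i_1\cdots i_\ell$ of length $|w|=\ell$, put $A_w=A_{i_1}\cdots A_{i_\ell}$. The empty word gives the identity. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$.

Let $\mathcal V$ be the smallest subspace that contains $\operatorname{im}B$ and is invariant under every $A_i$. The following Kalman-type test is standard [11], [12]. We include a proof for completeness.

**Lemma 1.** *System (1) is controllable if and only if $\mathcal V=\mathbb R^n$.* ◇

**Proof:** Trajectories from $0$ stay in $\mathcal V$, which gives necessity.

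For a switching signal $\sigma$ of finite duration, let $\Phi_\sigma$ be its invertible transition matrix, and $R_\sigma$ the subspace of final states reachable from $0$. Choose $\sigma$ with $\dim R_\sigma$ maximal. Running any signal $\tau$ and then $\sigma$ reaches $\Phi_\sigma R_\tau+R_\sigma$, so $\Phi_\sigma R_\tau\subseteq R_\sigma$. Thus $L=\sum_\tau R_\tau$ has dimension at most $\dim R_\sigma$, and $L=R_\sigma$.

For all $t>0$, the space $L$ is invariant under $e^{tA_i}$ and contains the columns of $\int_0^te^{sA_i}B_i\,ds$. Differentiating at $t=0$ gives $L\supseteq\mathcal V$. Hence, if $\mathcal V=\mathbb R^n$, then $x_d-\Phi_\sigma x_0\in R_\sigma$ for all $x_0,x_d$, so $x_0$ can be steered to $x_d$. ∎

The *union digraph* has vertices $1,\dots,n$ and an edge $k\to j$ whenever $[\bar A_i]_{jk}=1$ for some $i$. State $j$ is *actuated* if row $j$ of $\bar B$ is nonzero. It is *accessible* if it is actuated or can be reached from an actuated state.

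A strongly connected component (SCC) is *non-top linked* if no edge enters it from outside. Denote these components by $\mathcal N_1,\dots,\mathcal N_\beta$. Every vertex can be reached from one of them, so all states are accessible if and only if each $\mathcal N_q$ contains an actuated state.

A *matching* of a pattern is a set of nonzero entries in distinct rows and distinct columns, that is, a matching of its row–column bipartite graph. Let $\alpha>2$ be any exponent achievable for matrix multiplication; one can take $\alpha<2.373$. In a bipartite graph with $v$ vertices, a maximum matching can be found in time $\mathcal O(v^\alpha)$ by a randomized algorithm [13]. The bound also holds deterministically, since [14] computes an integral maximum flow in a unit-capacity network with $E$ edges in time $E^{1+o(1)}$.

Finally, a realization is *generic* if its nonzero entries are algebraically independent over $\mathbb Q$. Generic realizations exist; indeed, almost every realization is generic.

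## IV. Main Results

We first prove the controllability criterion, with one lemma for each of its two conditions. We then solve $\mathcal P_1$.

**Lemma 2.** *If all states are accessible, then $\operatorname{im}A^n\subseteq\mathcal V$ for every generic realization.* ◇

**Proof:** It suffices to show that $A$ acts nilpotently on $\mathbb R^n/\mathcal V$. If it does not, there are a complex row vector $y\ne0$ and a complex number $\lambda\ne0$ with
$$y\,[A,B]=[\lambda y,\,0].\tag{2}$$
Let $Z=\{j:y_j\neq0\}$, and scale $y$ so that one coordinate is $1$. Let $N$ be the number of nonzero entries of $[A,B]$. These entries are sums of disjoint sets of parameters, so they are algebraically independent.

At least $|Z|+1$ columns of $[A,B]$ have a nonzero entry in a row of $Z$. Each column $k\in Z$ of $A$ does, because $(yA)_k=\lambda y_k\ne0$. Accessibility supplies one more, because either $Z$ contains an actuated state or an edge enters $Z$ from outside.

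Pick one such entry in each of $|Z|+1$ such columns. Equation (2) expresses each picked entry rationally in terms of $\lambda$, $y$ and the unpicked entries of its column. Hence all $N$ entries lie in a field generated over $\mathbb Q$ by
$$\underbrace{(N-|Z|-1)}_{\text{unpicked entries}}+\underbrace{(|Z|-1)}_{y}+\underbrace{1}_{\lambda}=N-1$$
numbers. This contradicts their algebraic independence. ∎

The next lemma makes no accessibility assumption. This is why its proof can discard every entry outside a matching.

**Lemma 3.** *If $[\bar A_1,\dots,\bar A_m,\bar B]$ has a matching of size $n$, then for every generic realization the columns of*
$$A_wB\quad(|w|<n)\qquad\text{and}\qquad A_wA^n\quad(|w|=n)\tag{3}$$
*span $\mathbb R^n$.* ◇

**Proof:** The determinants formed from these columns are integer polynomials in the parameters. It therefore suffices to find one choice of parameters, zeros allowed, for which the columns span. Set the matched entries to $1$ and all others to $0$. We show that every $e_j$ is then a column in (3).

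The column matched to row $j$ now equals $e_j$. If it is column $k$ of some $A_i$, put $p(j)=k$, so that $e_j=A_ie_{p(j)}$. If it is a column of $B$, leave $p(j)$ undefined. Then $Ae_k=\sum_{l:\,p(l)=k}e_l$, and so
$$A^ne_k=\sum_{l:\;p^n(l)=k}e_l.\tag{4}$$
The images of the iterates of $p$ decrease and stabilize within $n$ steps. Thus the image $C$ of $p^n$ satisfies $p(C)=C$, and $p$ permutes $C$. For $|w|=n$ we have $0\le A_w\le A^n$ entrywise, so (4) gives $A_we_l=0$ for all $l\notin C$.

Fix $j$ and follow $j,p(j),p^2(j),\dots$. If this reaches a row matched to $B$ in fewer than $n$ steps, then $e_j$ is a column of some $A_wB$ with $|w|<n$. Otherwise $k=p^n(j)\in C$ is defined, and $e_j=A_we_k$ for some $w$ of length $n$. By (4),
$$A_wA^ne_{p^n(k)}=\sum_{l:\;p^n(l)=p^n(k)}A_we_l=A_we_k=e_j,$$
because the terms with $l\notin C$ vanish and $p^n$ is injective on $C$. ∎

The criterion of [2], [3] follows, in the form used in [1, Theorem 3].

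**Theorem 1.** *The patterns are structurally controllable if and only if*

(i) *every non-top linked SCC contains an actuated state, and*

(ii) *$[\bar A_1,\dots,\bar A_m,\bar B]$ has a matching of size $n$.* ◇

**Proof:** Assume (i) and (ii), and take a generic realization. By Lemma 2 and the invariance of $\mathcal V$, all columns in (3) lie in $\mathcal V$. By Lemma 3, $\mathcal V=\mathbb R^n$, so the realization is controllable by Lemma 1.

Conversely, take a controllable realization. Consider the span of the $e_j$ with $j$ accessible, and the column space of $[A_1,\dots,A_m,B]$. Both contain $\operatorname{im}B$ and are invariant under every $A_i$, so both equal $\mathbb R^n$ by Lemma 1. The first equality gives (i). The second gives a nonzero $n\times n$ minor, and any nonzero term in its expansion gives (ii). ∎

We now turn to the design problem.

---

**ALGORITHM 1**

**Input:** $\bar A_1,\dots,\bar A_m$.

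**Step 1.** Find $\mathcal N_1,\dots,\mathcal N_\beta$. Let $\bar S$ be the $n\times\beta$ matrix whose $q$th column is the indicator vector of $\mathcal N_q$.

**Step 2.** Find any maximum matching $\mathcal M$ of $[\bar A_1,\dots,\bar A_m,\bar S]$.

**Step 3.** Let $U$ be the set of rows that $\mathcal M$ does not match to a column of any $\bar A_i$. Let $T$ contain one state from each $\mathcal N_q$ whose column in $\bar S$ is unmatched.

**Output:** The diagonal pattern $\bar B_1$ with ones at the indices $\mathcal J=U\cup T$, and $\bar B_2=\dots=\bar B_m=0$.

---

The algorithm of [1] is the *weighted version*, in which $\mathcal M$ must use as few columns of $\bar S$ as possible among maximum matchings. In the notation of [1], $U=\mathcal J'\cup\mathcal J''$ and $T=\mathcal J'''$. (As in the proof and example of [1], we read its Step 4 as taking $\mathcal J'''$ from the components that do not meet $\mathcal J'$.) The next theorem therefore contains [1, Theorem 4].

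**Theorem 2.** *Let $\nu$ be the size of a maximum matching of $[\bar A_1,\dots,\bar A_m,\bar S]$. The optimal value of $\mathcal P_1$ is*
$$n+\beta-\nu,$$
*and every run of Algorithm 1 returns a dedicated solution. Both Algorithm 1 and its weighted version can be implemented in time $\mathcal O((mn+\beta)^\alpha)$.* ◇

**Proof:** *Feasibility.* If column $q$ of $\bar S$ is matched, its row lies in $U\cap\mathcal N_q$. Otherwise $T$ meets $\mathcal N_q$. So (i) holds. The entries of $\mathcal M$ in the $\bar A_i$, together with the diagonal entries of $\bar B_1$ indexed by $U$, give (ii). If $\mathcal M$ has $s$ entries in $\bar S$, then
$$|\mathcal J|\le|U|+|T|=\big(n-(\nu-s)\big)+(\beta-s)=n+\beta-\nu.\tag{5}$$

*Optimality.* Take any feasible $\bar B$ and a matching as in (ii). Let $W$ be the set of rows matched to $\bar B$, and suppose that $W$ meets exactly $t$ of the $\mathcal N_q$. Keep the $n-|W|$ matched entries in the $\bar A_i$, and match the corresponding $t$ columns of $\bar S$ to rows of $W$. This shows that $\nu\ge n-|W|+t$. The states of $W$ are actuated, and by (i) so is a state in each of the other $\beta-t$ components. Hence
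$$\|\bar B\|_0\ge|W|+\beta-t\ge n+\beta-\nu.\tag{6}$$

*Running time.* Steps 1 and 3 take time $\mathcal O(mn^2)$. Step 2 is a maximum matching problem on at most $2(mn+\beta)$ vertices, which gives the bound.

For the weighted version, also compute a maximum matching $\mathcal M_0$ of $[\bar A_1,\dots,\bar A_m]$ and apply the usual exchange. The symmetric difference $\mathcal M_0\triangle\mathcal M$ contains $\nu-|\mathcal M_0|$ vertex-disjoint $\mathcal M_0$-augmenting paths, which can be found in linear time. Augmenting along them gives a maximum matching that still covers every column covered by $\mathcal M_0$. It has as many entries in the $\bar A_i$ as any matching can have, and so as few in $\bar S$ as any maximum matching. ∎

The non-dedicated solutions of [1, Theorems 5 and 6, Corollary 1] follow from the same argument.

**Corollary 1.** *Let $\bar B=[\bar B_1,\dots,\bar B_m]$ have exactly one nonzero entry in each row of $\mathcal J$ and no others. If the entries in the rows of $U$ lie in distinct columns, then $\bar B$ solves $\mathcal P_1$. Such a $\bar B$ can be chosen with $\max\{1,|U|\}$ nonzero columns. If $U$ comes from the weighted version, no feasible pattern has fewer nonzero columns.* ◇

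**Proof:** The feasibility argument above applies with the entries in the rows of $U$ in place of the diagonal entries, and $\|\bar B\|_0=|\mathcal J|$. The remaining entries can all be placed in one column, already in use if $U\neq\emptyset$. In the weighted version, $|U|=n-|\mathcal M_0|$. Any feasible pattern needs that many nonzero columns by (ii), and at least one by (i). ∎

**Remark 1.** *The weights thus serve only to minimize the number of input signals in Corollary 1. They play no role in $\mathcal P_1$. Also, (6) counts nonzero rows, so $n+\beta-\nu$ is the least possible number of actuated state variables.* ◇

## V. Illustrative Example

Let $n=4$ and $m=2$. Let $\bar A_1$ have ones at $(2,1)$, $(3,1)$ and $(3,3)$, and let $\bar A_2$ have a single one at $(4,3)$. The only non-top linked SCC is $\{1\}$.

Match row 1 to $\bar S$, rows 2 and 3 to columns 1 and 3 of $\bar A_1$, and row 4 to column 3 of $\bar A_2$. Then $\nu=4$, the optimal value is $4+1-4=1$, and $\mathcal J=\{1\}$. The time-invariant pair $(A,B)$ is never controllable, since rows 2, 3 and 4 of $[A,B]$ are supported in only two columns.

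At the $0/1$ point of Lemma 3, we have $p(2)=1$, $p(3)=p(4)=3$, $C=\{3\}$ and $A^4e_3=e_3+e_4$. If $b$ is the nonzero column of $B$, then
$$e_1=b,\qquad e_2=A_1b,\qquad e_3=A_1^4A^4e_3,\qquad e_4=A_2A_1^3A^4e_3.$$
This $0/1$ system is itself uncontrollable, because the edge $1\to3$ has been erased. It serves only to show that the determinant of the four right-hand sides is a nonzero polynomial in the parameters. For generic parameters the edge is present, and Lemma 2 places all four vectors in $\mathcal V$.

## VI. Conclusions and Further Research

We have proved the main theorem of [1] together with the controllability criterion on which it depends. Accessibility generically places $\operatorname{im}(A_1+\dots+A_m)^n$ in the controllable subspace, a matching extends this to the whole space, and a count identifies the sparsest inputs.

The argument needs both independent parameters and unconstrained switching. It is natural to ask what survives when modes share parameters or transitions are restricted. Another question is whether the columns in (3) lead to a combinatorial formula for the generic dimension of $\mathcal V$ when condition (ii) fails.
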